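\documentclass[a4paper]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,booktabs,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\setlist{noitemsep,topsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\overline{c}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\csize}{csize}
\DeclareMathOperator{\crank}{crank}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\bw}{bw}

\begin{document}

\title{Complexity Dichotomies for Two-Stage and Recoverable Robust Matroid Problems with Budgeted Uncertainty}
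\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Budgeted uncertainty keeps every tractable combinatorial problem tractable in the single-stage setting. With a second stage this fails, and the complexity has so far been determined one nominal problem at a time. We determine it for every minor-closed class of matroids. The two-stage problem with continuous budgeted uncertainty is polynomially solvable if the connected components have bounded rank. With discrete budgeted uncertainty, the condition is that the smaller of the rank and the largest component size is bounded. For both sets, the recoverable problem is polynomially solvable if the number of bases is polynomial. All other classes are NP-hard. For alternative continuous budgeted uncertainty and classes representable over a finite field, the boundary in both models is bounded branch-width. In particular, we prove a conjecture of Goerigk, Henke, and Wulf, and we settle an open problem by showing that recoverable selection with continuous budgeted uncertainty is NP-hard.
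\end{abstract}

\section{Introduction}

A nominal combinatorial problem consists of a set $E$ of $n$ items, a family $\cB$ of feasible subsets of $E$, and costs $c\in\R_{\ge0}^E$. Writing $c(B)=\sum_{e\in B}c_e$, the task is to solve
\begin{equation}
\min_{B\in\cB} c(B). \tag{Nom}\label{eq:nom}
\end{equation}
In robust optimization, $c$ is only known to lie in an uncertainty set $\cU$; see the book \cite{GH24}. Budgeted sets are described by nominal costs $\lc\ge0$, deviations $d\ge0$, and a budget $\Gamma\ge0$. We put $\uc=\lc+d$. The \emph{discrete}, \emph{continuous}, and \emph{alternative continuous} budgeted sets are
\begin{align*}
\cU^{D}&=\{(\lc_e+d_e\delta_e)_{e\in E} : \delta\in\{0,1\}^E,\ \delta(E)\le\Gamma\},\\
\cU^{C}&=\{(\lc_e+d_e\delta_e)_{e\in E} : \delta\in[0,1]^E,\ \delta(E)\le\Gamma\},\\
\cU^{AC}&=\{\lc+\delta : 0\le\delta\le d,\ \delta(E)\le\Gamma\}.
\end{align*}
In the discrete case, the items with $\delta_e=1$ are called \emph{attacked}. Budgeted sets owe much of their popularity to the result of \cite{BS03} that the min-max counterpart of \eqref{eq:nom} is polynomially solvable whenever \eqref{eq:nom} is.

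The situation changes if we may react to the scenario. We then choose a first-stage solution $S$ at known costs $C\in\R_{\ge0}^E$, observe $c$, and choose a second-stage solution from a family $\cY(S)$. The goal is to minimize
\[
\val(S)=C(S)+\max_{c\in\cU}\ \min_{Y\in\cY(S)}c(Y).
\]
In the \emph{two-stage} model, $S$ is a subset of a feasible solution and has to be completed. In the \emph{recoverable} model \cite{LLMS09,Bus11}, $S$ is a feasible solution, and a given number $\kappa$ of items may be exchanged. That is,
\begin{align}
\cY(S)&=\{Y\subseteq E\setminus S : S\cup Y\in\cB\}, \tag{TwoStage}\\
\cY(S)&=\{Y\in\cB : |Y\setminus S|\le\kappa\}. \tag{Rec}
\end{align}

Much of the work on these models concerns \emph{multi-representative selection}, where $p_j$ items are chosen from each part $T_j$ of a partition of $E$. Its special cases are \emph{representative selection} (all $p_j=1$) and \emph{selection} (one part, from which $p$ items are chosen). For $\cU^{AC}$, polynomial-time algorithms were given for two-stage and recoverable selection in \cite{CGKZ18}, for two-stage representative selection in \cite{GKZ22}, and recently for recoverable representative selection in \cite{JKZ26}. For $\cU^D$, selection in both models and recoverable representative selection are NP-hard \cite{GLW22}. For spanning trees and $\cU^D$, already the adversary's problem is NP-hard \cite{FS99}, and approximation algorithms for the recoverable problem were studied in \cite{HKZ17}.

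Our starting point is the paper of Goerigk, Henke, and Wulf \cite{GHW26}, which completes the picture for the three two-stage selection problems. All three are NP-hard for $\cU^D$ and polynomially solvable for $\cU^{AC}$. For $\cU^C$, representative selection is polynomially solvable, whereas selection is NP-hard. The authors conjecture that the case of bounded $p_j$ is polynomially solvable, and they leave open the case $\Gamma=1$ and the recoverable model. Behind these questions lies a general one: which property of the nominal problem decides whether it remains tractable with a second stage?

In this paper, we answer this question when $\cB$ is the set of bases of a matroid $M$. This includes all selection problems and the spanning tree problem. We consider classes of matroids that are \emph{minor-closed}, which means that forbidding or prescribing an item does not lead out of the class. Besides the rank $r(M)$, four parameters occur:
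\begin{itemize}
\item $\csize(M)$, the largest number of items in a connected component of $M$;
\item $\crank(M)$, the largest rank of a connected component;
\item $\diam(M)$, the largest value of $|B\setminus B'|$ for two bases $B,B'$;
\item $\bw(M)$, the branch-width (defined in Section~\ref{sec:alt}).
\end{itemize}
For spanning trees, the components are the blocks of the graph, and bounded branch-width is equivalent to bounded treewidth. Table~\ref{tab:overview} shows our results.

\begin{table}[ht]
\centering
\begin{tabular}{rlll}
\toprule
& Discrete (D) & Continuous (C) & Alt.\ Cont.\ (AC)\\
\midrule
Two-stage (2M) & $\min\{r,\csize\}$ (Thm.~\ref{thm:2D}) & $\crank$ (Thm.~\ref{thm:2C}) & $\bw$ (Thm.~\ref{thm:AC})\\
Recoverable (RM) & $\diam$ (Thm.~\ref{thm:R}) & $\diam$ (Thm.~\ref{thm:R}) & $\bw$ (Thm.~\ref{thm:AC})\\
\bottomrule
\end{tabular}
\caption{On a minor-closed class of matroids, each problem is polynomially solvable if the listed parameter is bounded, and NP-hard otherwise. The first two columns hold for all such classes, and the third for those representable over a fixed finite field.}
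\label{tab:overview}
\end{table}

The entry $\crank$ proves the conjecture of \cite{GHW26} and shows that bounded component rank is the only source of tractability. The matching hardness results hold for $\Gamma=1$. The entry $\diam$ implies that recoverable selection with $\cU^C$ is NP-hard. This was the remaining part of open problem~7 in \cite{GH24}, which is traced back to \cite{Bus11} in \cite{GHW26}. Over a finite field, we also show that bounded branch-width is the exact condition for a fully polynomial-time approximation scheme (FPTAS) under $\cU^C$, unless $\mathrm P=\mathrm{NP}$.

We name problems by the row and column of Table~\ref{tab:overview}, so (2M-C) is the two-stage matroid problem with continuous budgeted uncertainty. All numbers are rational. Our algorithms access $M$ through an independence oracle, except in Section~\ref{sec:alt}, where $M$ is given by a matrix. Our reductions only produce uniform matroids and explicitly given graphs.

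Section~\ref{sec:reform} reformulates the problems with continuous sets, and Section~\ref{sec:minors} finds the minors that appear when a parameter is unbounded. We classify (2M-C) in Section~\ref{sec:2C}, (2M-D) in Section~\ref{sec:2D}, and (RM-C) and (RM-D) in Section~\ref{sec:rec}. Section~\ref{sec:alt} treats $\cU^{AC}$ and approximation schemes, and Section~\ref{sec:concl} concludes.

\section{Reformulation for Continuous Budgeted Sets}
\label{sec:reform}

We use standard facts on matroids and their polyhedra, for which we refer to \cite{Oxl11} and \cite[Chapters 39--41 and 44]{Sch03}. Let $r$ be the rank function of $M$, and let $\one_S$ be the incidence vector of $S$. The convex hull of the bases is
\[
P(M)=\{z\in\R_{\ge0}^E : z(A)\le r(A)\ \forall A\subseteq E,\ z(E)=r(E)\}.
\]
The convex hull of $\cY(S)$ is
\[
Q(S)=\{y\ge0 : y+\one_S\in P(M)\}\qquad\text{or}\qquad Q(S)=\{y\in P(M) : y(E\setminus S)\le\kappa\}
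\]
in the two-stage or the recoverable model, respectively. Indeed, the first set is a translated face of $P(M)$. The second has no fractional vertex, because adjacent vertices of $P(M)$ differ by one exchange, so that $y(E\setminus S)$ changes by at most one along an edge.

Let $\cU$ be $\cU^C$ or $\cU^{AC}$, and put $h(y)=\max_{c\in\cU}c^\top y$. As in \cite{GKZ22,GHW26}, the minimax theorem and linear programming duality give
\begin{equation}\label{eq:reform}
\val(S)=C(S)+\min_{y\in Q(S)}h(y),\qquad h(y)=\min_{\pi\ge0}\Big(\Gamma\pi+\sum_{e\in E}\varphi_e(y_e,\pi)\Big).
\end{equation}
Here, with $t^+=\max\{t,0\}$,
\[
\varphi_e(y_e,\pi)=\begin{cases}\lc_ey_e+(d_ey_e-\pi)^+&\text{for }\cU^C,\\ \lc_ey_e+d_e(y_e-\pi)^+&\text{for }\cU^{AC}.\end{cases}
\]
For $\cU^C$ and $\Gamma=1$, we simply have $h(y)=\lc^\top y+\max_e d_ey_e$.

\section{Unavoidable Minors}
\label{sec:minors}

Let $U_{p,n}$ be the uniform matroid, which describes the selection of $p$ out of $n$ items. The matroid $U_{m-1,m}$ is a single circuit. We write $M(G)$ for the graphic matroid of $G$, $\oplus$ for the direct sum, and $mU_{1,2}$ for the direct sum of $m$ copies of $U_{1,2}$.

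The \emph{fundamental graph} $G_B$ of a basis $B$ is the bipartite graph on $E$ in which $b\in B$ and $e\notin B$ are adjacent if $B-b+e$ is a basis. We need three of its well-known properties.
\begin{itemize}
\item The components of $G_B$ are the components of $M$.
\item Every induced subgraph $G_B[Z]$ is the fundamental graph of the basis $B\cap Z$ in a minor of $M$. The minor arises by contracting $B\setminus Z$ and deleting the other items outside $Z$.
\item If $B\triangle Z$ is a basis, then $G_B[Z]$ has a perfect matching. If $G_B[Z]$ has exactly one perfect matching, then $B\triangle Z$ is a basis.
\end{itemize}
A forest has at most one perfect matching. Hence an induced forest of $G_B$, together with its bipartition, determines the corresponding minor. This leads to the following Ramsey-type statement. It is a relative of the classical fact that a large connected matroid has a large circuit or a large cocircuit.

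\begin{lemma}\label{lem:minors}
For every $m\ge2$ there is a $k$ such that the following holds for all matroids $M$ without a $U_{m-1,m}$-minor.
\begin{enumerate}[label=(\alph*)]
\item If $\crank(M)>k$, then $M$ has an $M(K_{2,m})$-minor.
\item If $\min\{r(M),\csize(M)\}>k$, then $M$ has a $(U_{1,m}\oplus U_{m,m})$-minor.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a basis $B$, and let $N(e)$ be the neighborhood of $e$ in $G_B$. All circuits have fewer than $m$ items, so $|N(e)|<m$ for $e\notin B$. An induced path $b_0e_1b_1\dots e_mb_m$ with all $b_i\in B$ is the fundamental graph of a fan with spokes $b_i$ and rim edges $e_i$. This fan has a cycle of length $m+2$, so no such path exists. Therefore, all distances within a component of $G_B$ are at most $2m$.

(a) By the sunflower lemma \cite{ER60}, there is an $s=s(m)$ with the following property: among more than $s$ distinct sets of size less than $m$, there are $m+1$ whose pairwise intersections all coincide. Suppose that $\{N(e):e\in N(b)\}$ contains at most $s$ distinct sets for each $b\in B$. Then each $b\in B$ has at most $sm$ vertices at distance two. So every component contains at most $(sm+1)^m$ items of $B$, and this bounds its rank.

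If $k\ge(sm+1)^m$, we therefore find some $b\in B$ with $m+1$ neighbors whose neighborhoods form a sunflower. At most one of these sets equals the common intersection. Hence there are $e_1,\dots,e_m\in N(b)$ and $b_1,\dots,b_m\in B-b$ such that $b_i\in N(e_j)$ if and only if $i=j$. These items and $b$ induce the tree formed by the paths $b\,e_i\,b_i$. This is the fundamental graph of $m$ triangles $\{b,e_i,b_i\}$ with a common edge $b$. Deleting $b$ leaves $K_{2,m}$.

(b) Distances are bounded, so for large $k$ some vertex $b$ has degree at least $m$. This vertex lies in $B$. Choose $m-1$ of its neighbors. Together they have fewer than $m^2$ neighbors, so if $k\ge m^2+m$, there are $m$ items of $B$ adjacent to none of them. We obtain an induced star with center $b$ and $m$ isolated vertices in $B$. This is the fundamental graph of $U_{1,m}\oplus U_{m,m}$.
\end{proof}

For the other two parameters, we use known theorems.

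\begin{theorem}[{Geelen and Nelson \cite[Theorem~3.5]{GN17}}]\label{thm:GN}
For every $m\ge2$ there is a $k$ such that every matroid of rank at least $k$ with two disjoint bases has a $U_{m,2m}$-minor or an $mU_{1,2}$-minor.
\end{theorem}

Contracting $B\cap B'$ turns two bases $B,B'$ into disjoint bases of a matroid of rank $|B\setminus B'|$. So the same conclusion holds whenever $\diam(M)\ge k$.

\begin{theorem}[Geelen, Gerards, and Whittle \cite{GGW07}]\label{thm:GGW}
For every finite field $\F$ and every planar graph $H$ there is a $k$ such that every $\F$-representable matroid of branch-width at least $k$ has an $M(H)$-minor.
\end{theorem}

\section{Two-Stage Problems with Continuous Budgeted Sets}
\label{sec:2C}

We begin with the algorithm for (2M-C). For fixed $\pi$, problem \eqref{eq:reform} splits over the components of $M$. As in the rank-one case of \cite{GHW26}, the task is to find polynomially many candidates for $\pi$. There, the candidates come from a continuous knapsack problem. For general matroids, we obtain them from the following formula.

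\begin{lemma}\label{lem:formula}
Let $g_M(\pi)=\min_{y\in P(M)}\sum_e\varphi_e(y_e,\pi)$, with $\varphi_e$ as defined for $\cU^C$. For $t\ge0$, put $L_t=\{e:\lc_e\le t\}$ and $H_t=\{e:\uc_e\le t\}$. Then
\[
g_M(\pi)=\int_0^\infty\max_{F}\Big(r(E)-r(F)-\pi\sum_{e\in L_t\setminus F}\frac1{d_e}\Big)\,dt,
\]
where $F$ ranges over the flats of $M$ that contain $H_t$.
\end{lemma}

\begin{proof}
The sum is well-defined, since $d_e>0$ on $L_t\setminus H_t$. Replace each item $e$ by two parallel copies. The first has cost $\lc_e$ and capacity $\pi/d_e$, which is read as $\infty$ if $d_e=0$. The second has cost $\uc_e$ and capacity $\infty$. Call the new matroid $M'$ and the capacity vector $u$. The cheapest way to split $y_e$ between the two copies costs $\varphi_e(y_e,\pi)$. Thus $g_M(\pi)$ is the minimum cost of a vector $z\in P(M')$ with $z\le u$.

The vectors $z\le u$ in the independent set polytope of $M'$ form a polymatroid with rank function
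\[
\rho(A)=\min_{A'\subseteq A}\big(r_{M'}(A')+u(A\setminus A')\big)=\min_{F'\text{ flat of }M'}\big(r_{M'}(F')+u(A\setminus F')\big);
\]
see \cite{Edm70}. The second copies have no capacity bound, so the total rank is $r(E)$. Hence we seek a cheapest base of this polymatroid. Let $A_t$ be the set of copies of cost at most $t$. The greedy algorithm returns an optimal $z$ with $z(A_t)=\rho(A_t)$ for all $t$. Its cost is $\int_0^\infty(r(E)-\rho(A_t))\,dt$.

A flat $F'$ of $M'$ consists of both copies of the items in a flat $F$ of $M$. The value $u(A_t\setminus F')$ is finite exactly if $F\supseteq H_t$, and it then equals $\pi\sum_{e\in L_t\setminus F}1/d_e$.
\end{proof}

\begin{lemma}\label{lem:algC}
For every fixed $k$, (2M-C) can be solved in polynomial time if $\crank(M)\le k$.
\end{lemma}

\begin{proof}
Let $E_1,\dots,E_m$ be the components. For an independent set $S_j\subseteq E_j$, let $g_{j,S_j}$ be the function of Lemma~\ref{lem:formula} for the matroid $(M|E_j)/S_j$. By \eqref{eq:reform},
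\begin{equation}\label{eq:split}
\val(S)=C(S)+\min_{\pi\ge0}\Big(\Gamma\pi+\sum_{j=1}^m g_{j,S\cap E_j}(\pi)\Big).
\end{equation}
There are $n^{O(k)}$ pairs $(j,S_j)$. Each of the corresponding matroids has $n^{O(k)}$ flats, which we list as the closures of sets of at most $k$ items. The integrand in Lemma~\ref{lem:formula} changes with $t$ only at the values $\lc_e,\uc_e$, and it vanishes beyond the largest of them. So $g_{j,S_j}$ is a weighted sum of at most $2n$ upper envelopes, each of $n^{O(k)}$ explicitly known lines.

Let $\Pi$ consist of $0$ and all $\pi\ge0$ at which two of these lines, with different slopes, intersect. For every $S$, the function minimized in \eqref{eq:split} is nonnegative and piecewise linear with breakpoints in $\Pi$. It therefore attains its minimum in $\Pi$. The optimal value is thus
\[
\min_{\pi\in\Pi}\Big(\Gamma\pi+\sum_{j=1}^m\min_{S_j}\big(C(S_j)+g_{j,S_j}(\pi)\big)\Big).
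\]
This value and a corresponding solution are found by enumeration, and all numbers have polynomial encoding length.
\end{proof}

By Lemma~\ref{lem:minors}(a), two families remain to be shown hard. We reduce from the NP-hard partition problem \cite{Kar72}, scaled as follows. Given rational numbers $a_1,\dots,a_m\in(0,1)$ with sum $2$, decide whether $a(I)=1$ for some $I\subseteq[m]=\{1,\dots,m\}$. Both reductions use $\Gamma=1$ and $\lc=0$, so that $h(y)=\max_e d_ey_e$. We set $\alpha=1/(2m)$. The remaining data are in Table~\ref{tab:C}.

\begin{table}[ht]
\centering
\begin{tabular}{rccccc}
\toprule
&\multicolumn{2}{c}{circuit}&\multicolumn{3}{c}{$K_{2,m}$ with a pendant edge}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-6}
& item $i\in[m]$ & $4m$ auxiliary items & $e_i$ & $f_i$ & pendant edge\\
\midrule
$C$ & $\alpha a_i$ & $2$ & $\alpha a_i$ & $2$ & $2$\\
$d$ & $1/(1-a_i)$ & $1$ & $1/(1-a_i)$ & $1/a_i$ & $1$\\
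\bottomrule
\end{tabular}
\caption{The instances for Lemmas~\ref{lem:circC} and~\ref{lem:K2m}.}
\label{tab:C}
\end{table}

The first reduction adapts an idea from \cite[Theorem~8]{GHW26}, where item sizes are encoded in the reciprocals of the deviations and additional items fix the value of $\pi$.

\begin{lemma}\label{lem:circC}
(2M-C) is NP-hard on the matroids $U_{n-1,n}$, even if $\Gamma=1$ and $\lc=0$.
\end{lemma}

\begin{proof}
Take the circuit with $n=5m$ items from Table~\ref{tab:C}. We claim that the optimal value is at most $1+\alpha$ if and only if the partition instance is a yes-instance. A solution $S$ of this value contains no auxiliary item. With $I=[m]\setminus S$, its first-stage cost is $\alpha(2-a(I))$. The second stage omits exactly one item outside $S$. Hence the vectors $y\in Q(S)$ correspond to the probability vectors $w$ on $E\setminus S$ via $w_e=1-y_e$.

If $a(I)=1$, take $w_i=a_i$ for $i\in I$, and $w=0$ on the auxiliary items. Then $h(y)=1$, and the total cost is $1+\alpha$.

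Conversely, let $C(S)+\pi\le1+\alpha$, where $\pi=h(y)$ and $y\in Q(S)$. We have $w_i\ge1-\pi(1-a_i)$ for $i\in I$, and $w_e\ge1-\pi$ for each auxiliary item $e$.
\begin{itemize}
\item If $\pi\le1$, then $w_i\ge a_i$, so $a(I)\le1-4m(1-\pi)$. This gives $C(S)+\pi\ge1+\alpha+(1-\pi)$.
\item If $\pi\ge1$, then $w_i\ge a_i-(\pi-1)$, so $a(I)\le1+m(\pi-1)$. This gives $C(S)+\pi\ge1+\alpha+(\pi-1)/2$.
\end{itemize}
It follows that $\pi=1$ and $a(I)\le1$. Now $C(S)\le\alpha$ yields $a(I)=1$.
\end{proof}

\begin{lemma}\label{lem:K2m}
(2M-C) is NP-hard on the graphs consisting of $K_{2,m}$ and a pendant edge, even if $\Gamma=1$ and $\lc=0$.
\end{lemma}

\begin{proof}
View $K_{2,m}$ as $m$ paths $e_if_i$ between two vertices, and use the data in Table~\ref{tab:C}. A spanning tree consists of the pendant edge, both edges of one path, and one edge of every other path. The threshold is again $1+\alpha$. So we only need to consider $S=\{e_i:i\in I\}$ for $I\subseteq[m]$, with $C(S)=\alpha a(I)$.

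If $a(I)=1$, complete $S$ at random as follows. Add the pendant edge. Add exactly one edge $f_i$ with $i\in I$, chosen with probability $a_i$. For each $i\notin I$, add $f_i$ with probability $a_i$, and $e_i$ otherwise. The expected incidence vector $y$ of the added edges has $h(y)=1$, so the total cost is $1+\alpha$.

Conversely, let $C(S)+\pi\le1+\alpha$, where $\pi=h(y)$ and $y\in Q(S)$. The pendant edge forces $\pi\ge1$. Put $z=y+\one_S$ and $w_i=z_{e_i}+z_{f_i}-1$, so that $\sum_iw_i=1$. For $i\in I$ we have $w_i\le\pi a_i\le a_i+(\pi-1)$, and for $i\notin I$ we have $w_i\le\pi-1$. Therefore $a(I)\ge1-m(\pi-1)$, which gives $C(S)+\pi\ge1+\alpha+(\pi-1)/2$. It follows that $\pi=1$ and $a(I)\ge1$. Now $C(S)\le\alpha$ yields $a(I)=1$.
\end{proof}

\begin{theorem}\label{thm:2C}
Let $\cM$ be a minor-closed class of matroids. If $\crank$ is bounded on $\cM$, then (2M-C) can be solved in polynomial time on $\cM$. Otherwise it is NP-hard on $\cM$, even if $\Gamma=1$ and $\lc=0$.
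\end{theorem}

\begin{proof}
The first part is Lemma~\ref{lem:algC}. Let $\crank$ be unbounded. If $\cM$ contains all $U_{m-1,m}$, then Lemma~\ref{lem:circC} applies. Otherwise, $\cM$ excludes $U_{m-1,m}$ for all large $m$, and so it contains all $M(K_{2,m})$ by Lemma~\ref{lem:minors}(a). Deleting one edge of $K_{2,m+1}$ gives the matroid of Lemma~\ref{lem:K2m}.
\end{proof}

Lemmas~\ref{lem:algC} and~\ref{lem:circC} answer two of the questions in \cite[Section~7]{GHW26}.

\begin{corollary}
Under $\cU^C$, two-stage multi-representative selection is polynomially solvable if all $p_j$ are bounded by a constant. Two-stage selection is NP-hard even if $\Gamma=1$ and $p=n-1$.
\end{corollary}

\section{Two-Stage Problems with Discrete Budgeted Sets}
\label{sec:2D}

For $\cU^D$, we may assume that $\Gamma$ is an integer with $\Gamma\le n$. There are two tractable cases, bounded rank and bounded component size. In the first case, the first-stage solutions can be listed, and only the adversary's problem has to be solved. We solve it under the weaker assumption of bounded diameter, which is needed in Section~\ref{sec:rec}.

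\begin{lemma}\label{lem:adv}
For every fixed $k$, the value $\max_{c\in\cU^D}\min_{B\in\cB}c(B)$ can be computed in polynomial time if $\diam(M)\le k$.
\end{lemma}

\begin{proof}
Let $M^*$ be the dual matroid, with rank function $r^*$. A set that is independent in both $M$ and $M^*$ lies in one basis of $M$ and avoids another, so it has at most $k$ items. The matroid intersection algorithm therefore finds a partition $E=A_1\cup A_2$ with $r(A_1)+r^*(A_2)\le k$.

Consider a set $Z=Z_1\cup Z_2$, where $Z_1$ is a basis of $M|A_1$ and $Z_2$ is a basis of $M^*|A_2$. Then $|Z|\le k$. For $e\in A_1\setminus Z$, let $D_e\subseteq Z_1$ be such that $D_e+e$ is a circuit of $M$. For $e\in A_2\setminus Z$, let $D_e\subseteq Z_2$ be such that $D_e+e$ is a circuit of $M^*$. Call $c$ \emph{compatible} with $Z$ if
\[
c_e\ge c_f\quad\forall e\in A_1\setminus Z,\ f\in D_e,\qquad\qquad c_e\le c_f\quad\forall e\in A_2\setminus Z,\ f\in D_e.
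\]
Every $c$ is compatible with some $Z$: choose $Z_1$ of minimum cost and $Z_2$ of maximum cost.

Let $c$ be compatible with $Z$, and let $B$ be a cheapest basis. Suppose $B$ contains some $e\in A_1\setminus Z$. Since $D_e$ spans $e$, some $f\in D_e$ is not spanned by $B-e$. Then $B-e+f$ is again a cheapest basis. Dually, if $B$ misses some $e\in A_2\setminus Z$, then $B+e-f$ is a cheapest basis for some $f\in D_e$. Apart from $e$, these exchanges only affect $Z$. Repeating them shows that
\begin{equation}\label{eq:compat}
\min_{B\in\cB}c(B)=c(A_2\setminus Z)+\min\{c(Y) : Y\subseteq Z,\ Y\cup(A_2\setminus Z)\in\cB\}.
\end{equation}

We enumerate $Z$ and the set of attacked items in $Z$. This fixes the last term of \eqref{eq:compat}. Compatibility now restricts each item outside $Z$ separately: an attack on it may be required, forbidden, both, or neither. We discard the guess if some attack is both required and forbidden, or if the attacks fixed so far exceed the budget. Otherwise, we spend the remaining budget on the unrestricted items of $A_2\setminus Z$, in order of nonincreasing $d_e$. By \eqref{eq:compat}, this is optimal among the compatible scenarios that agree with the guess. The best value over all guesses is the desired maximum.
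\end{proof}

If the components are small, the adversary solves a knapsack problem to divide the budget among them. Our algorithm chooses this division together with the first-stage solution and verifies that it is optimal for the adversary. Guessing an attack and enforcing its optimality was used in \cite{GLW22} for $\Gamma=1$. For arbitrary $\Gamma$, we need a short certificate of optimality, which comes from a standard rearrangement argument (compare \cite{EW20}).

\begin{lemma}\label{lem:algD}
For every fixed $k$, (2M-D) can be solved in polynomial time if $\csize(M)\le k$.
\end{lemma}

\begin{proof}
Let $E_1,\dots,E_m$ be the components. For an independent set $S_j\subseteq E_j$ and $\gamma_j\in\{0,\dots,k\}$, let $f_j(S_j,\gamma_j)$ be the largest second-stage cost in $E_j$ that can be caused by at most $\gamma_j$ attacks. These $O(n)$ values are computed by enumeration. An \emph{allocation} is a vector $\gamma\in\{0,\dots,k\}^m$ with sum $\Gamma$. For $S=\bigcup_jS_j$, the value $\val(S)-C(S)$ is the maximum of $\sum_jf_j(S_j,\gamma_j)$ over all allocations.

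We claim that an allocation $\gamma$ that is not optimal can be improved by changing at most $2k$ entries. Let $\gamma'$ be a better allocation that differs from $\gamma$ in as few entries as possible, say $\ell$. The $\ell$ nonzero differences lie in $[-k,k]$ and sum to zero. Order them by taking a positive one whenever the current partial sum is at most zero, and a negative one otherwise. All partial sums then lie in $\{-k+1,\dots,k\}$. If $\ell>2k$, two of the partial sums with $0,\dots,\ell-1$ terms are equal. So the differences split into two nonempty groups, each with sum zero. Applying either group alone gives an allocation, and one of the two is better than $\gamma$. This contradicts the choice of $\gamma'$.

We now choose the pairs $(S_j,\gamma_j)$ for $j=1,\dots,m$ by dynamic programming. The \emph{state} after step $j$ consists of the sum $\gamma_1+\dots+\gamma_j$ and a table $\Delta_j(\ell,s)$, indexed by the integers $0\le\ell\le2k$ and $|s|\le2k^2$. The entry $\Delta_j(\ell,s)$ is the largest change of $\sum_{i\le j}f_i(S_i,\gamma_i)$ that can be achieved by altering at most $\ell$ of $\gamma_1,\dots,\gamma_j$ so that their sum changes by $s$. Impossible entries, and entries outside the index range, are $-\infty$. The new state depends only on the old state and on $(S_j,\gamma_j)$, since
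\[
\Delta_j(\ell,s)=\max\Big\{\Delta_{j-1}(\ell,s),\ \max_{0\le t\le k}\big(\Delta_{j-1}(\ell-1,s-t+\gamma_j)+f_j(S_j,t)-f_j(S_j,\gamma_j)\big)\Big\}.
\]
The table has a constant number of entries. Each finite entry is a sum of at most $2k$ numbers from a fixed list of $O(n)$ differences. Hence only polynomially many states can be reached. For each of them, we keep a partial choice that minimizes $\sum_{i\le j}(C(S_i)+f_i(S_i,\gamma_i))$.

We accept a final state if its sum is $\Gamma$ and $\Delta_m(2k,0)=0$. By the claim, a complete choice is accepted exactly if $\gamma$ is an optimal allocation against $S$. Its accumulated cost is then $\val(S)$. Every $S$ has an optimal allocation, so the cheapest accepted choice is an optimal solution.
\end{proof}

By Lemma~\ref{lem:minors}(b), two families again remain. The reduction in \cite[Theorem~19]{GHW26} uses one part with $m$ items and $m$ parts with one item each. It thus shows that (2M-D) is NP-hard on the matroids $U_{1,m}\oplus U_{m,m}$. Like that reduction, the next one leaves the adversary two competing strategies.

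\begin{lemma}\label{lem:circD}
(2M-D) is NP-hard on the matroids $U_{n-1,n}$.
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_m$ be a partition instance as in Section~\ref{sec:2C}. Put $\Gamma=m+1$ and $W=2m+2$. The circuit has the following items, with data $(C_e,\lc_e,d_e)$:
\begin{itemize}
\item for each $i\in[m]$, an item $i$ with $(1+a_i/2,\,1,\,1+a_i)$;
\item an item $0$ with $(W,1,2)$;
\item $m+1$ auxiliary items with $(W,0,1)$.
\end{itemize}
A solution of value at most $2m+3/2$ satisfies $S\subseteq[m]$. Put $I=[m]\setminus S$. The second stage buys all items outside $S$ except a most expensive one.

If no item of $I\cup\{0\}$ is attacked, the second stage costs at most $|I|+m+1$. Attacking all auxiliary items attains this value. Otherwise, we can omit an attacked item of $I\cup\{0\}$, where we choose item $0$ if it is attacked. At most $m$ attacked items remain, so the cost is at most $|I|+m+a(I)$. This value is attained by attacking $I\cup\{0\}$ and $m-|I|$ auxiliary items, because item $0$ is then the most expensive one. Hence
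\[
\val(S)=m-|I|+\frac{2-a(I)}2+|I|+m+\max\{1,a(I)\}=2m+\frac32+\frac{|a(I)-1|}2.
\]
This is at most $2m+3/2$ if and only if $a(I)=1$.
\end{proof}

\begin{theorem}\label{thm:2D}
Let $\cM$ be a minor-closed class of matroids. If $\min\{r(M),\csize(M)\}$ is bounded on $\cM$, then (2M-D) can be solved in polynomial time on $\cM$. Otherwise it is NP-hard on $\cM$.
\end{theorem}

\begin{proof}
Let the parameter be at most $k$. If $\csize(M)\le k$, we use Lemma~\ref{lem:algD}. If $r(M)\le k$, we list all independent sets $S$ and evaluate each by applying Lemma~\ref{lem:adv} to $M/S$.

If the parameter is unbounded, Lemma~\ref{lem:minors}(b) shows that $\cM$ contains all $U_{m-1,m}$ or all $U_{1,m}\oplus U_{m,m}$. Hardness follows from Lemma~\ref{lem:circD} or from \cite[Theorem~19]{GHW26}, respectively.
\end{proof}

\section{Recoverable Problems with Continuous and Discrete Budgeted Sets}
\label{sec:rec}

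In the recoverable model, $\cU^C$ and $\cU^D$ have the same boundary. We first give the algorithm.

\begin{lemma}\label{lem:algR}
For every fixed $k$, (RM-C) and (RM-D) can be solved in polynomial time if $\diam(M)\le k$.
\end{lemma}

\begin{proof}
Starting from one basis, we can list all $n^{O(k)}$ bases. So it suffices to compute $\val(S)$ for a given basis $S$. For $\cU^C$, this amounts to the linear program $\max\{t : c\in\cU^C,\ t\le c(Y)\ \forall Y\in\cY(S)\}$, which has polynomial size.

For $\cU^D$, we dualize the recovery constraint, as done for selection problems in \cite{GLW22}. The description of $Q(S)$ gives
\[
\min_{Y\in\cY(S)}c(Y)=\max_{\lambda\ge0}\Big(\min_{B\in\cB}\big(c(B)+\lambda|B\setminus S|\big)-\lambda\kappa\Big).
\]
The function of $\lambda$ on the right is piecewise linear. By the greedy algorithm, it can only have a breakpoint where the order of the modified item costs changes. For every $c\in\cU^D$, its maximum is therefore attained at $0$ or at a difference of two of the numbers $\lc_e,\uc_e$. We exchange the maxima over $c$ and $\lambda$. For each of the $O(n^2)$ candidates $\lambda\ge0$, we then apply Lemma~\ref{lem:adv} with nominal costs $\lc+\lambda\one_{E\setminus S}$.
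\end{proof}

For hardness, we observe that a single exchange can play the role of the omitted item in a circuit.

\begin{lemma}\label{lem:transfer}
For $\cU^C$ and for $\cU^D$, the two-stage problem on $U_{m-1,m}$ reduces in polynomial time to the recoverable problem on $mU_{1,2}$, and also to the recoverable problem on $U_{m,2m+1}$. Both reductions preserve $\Gamma$ and use $\kappa=1$.
\end{lemma}

\begin{proof}
Let $E$ be the ground set of the circuit. For nonempty $R\subseteq E$, put $\psi(R)=\max_{c\in\cU}(c(R)-\max_{e\in R}c_e)$, and put $\psi(\emptyset)=0$. The two-stage problem is to minimize $C(E\setminus R)+\psi(R)$ over all nonempty $R$. We may also allow $R=\emptyset$, since it is no better than a singleton.

We add \emph{dummy} items with $\lc=d=0$, and we keep the second-stage data on $E$.
\begin{itemize}
\item For $mU_{1,2}$, each $e\in E$ is parallel to its own dummy. The first-stage cost is $0$ for $e$ and $C_e$ for its dummy.
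\item For $U_{m,2m+1}$, there are $m+1$ dummies. With $W=\max_eC_e$, the first-stage cost is $W-C_e$ for $e\in E$ and $W$ for each dummy.
\end{itemize}
In both matroids, every $R\subseteq E$ is of the form $S\cap E$ for some basis $S$. In every scenario, a best recovery replaces a most expensive item of $R$, if there is one, by an unused dummy. So the value of $S$ is $C(E\setminus R)+\psi(R)$ in the first construction. In the second, it is this number plus the constant $mW-C(E)$.
\end{proof}

\begin{theorem}\label{thm:R}
Let $\cM$ be a minor-closed class of matroids. If $\diam$ is bounded on $\cM$, then (RM-C) and (RM-D) can be solved in polynomial time on $\cM$. Otherwise both are NP-hard on $\cM$, even if $\kappa=1$. For (RM-C), we may in addition require $\Gamma=1$.
\end{theorem}

\begin{proof}
The first part is Lemma~\ref{lem:algR}. If $\diam$ is unbounded, then $\cM$ contains all $mU_{1,2}$ or all $U_{m,2m}$ by Theorem~\ref{thm:GN}. In the second case it contains all $U_{m,2m+1}$, since this is a minor of $U_{m+1,2m+2}$. Now combine Lemma~\ref{lem:transfer} with Lemmas~\ref{lem:circC} and~\ref{lem:circD}.
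\end{proof}

For $\cU^D$, the two families were already shown to be hard in \cite{GLW22}, with large $\kappa$ in the case of $mU_{1,2}$. For $\cU^C$, we obtain the answer to the recoverable part of open problem~7 in \cite{GH24}.

\begin{corollary}
Under $\cU^C$, recoverable selection and recoverable representative selection are NP-hard, even if $\Gamma=\kappa=1$.
\end{corollary}

\begin{remark}
Both $mU_{1,2}$ and $U_{m,2m}$ have at least $2^m$ bases. So a minor-closed class has bounded diameter exactly if its matroids have polynomially many bases. Note also that neither model is uniformly harder than the other. For $\cU^C$ and $\cU^D$, circuits are NP-hard in the two-stage model and polynomially solvable in the recoverable model. For the matroids $mU_{1,2}$, it is the other way around.
\end{remark}

\section{Two-Stage and Recoverable Problems with Alternative Continuous Budgeted Sets}
\label{sec:alt}

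In this section, the items are the columns of a matrix over a fixed finite field $\F$. We write $\langle A\rangle$ for the linear span of $A\subseteq E$, and we put $W_A=\langle A\rangle\cap\langle E\setminus A\rangle$. A \emph{branch decomposition} is a rooted binary tree whose leaves are the items. We identify each node with the set $A$ of leaves below it. The width of the decomposition is $\max_A\dim W_A$, and $\bw(M)$ is the smallest possible width. (The usual definition adds one.) For fixed $k$, a decomposition of width at most $k$ can be found in polynomial time if one exists \cite{OS07}.

\begin{theorem}\label{thm:AC}
Let $\F$ be a finite field, and let $\cM$ be a minor-closed class of $\F$-representable matroids.
\begin{enumerate}[label=(\alph*)]
\item If $\bw$ is bounded on $\cM$, then (2M-AC) and (RM-AC) can be solved in polynomial time on $\cM$, and (2M-C) and (RM-C) have an FPTAS on $\cM$.
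\item Otherwise, all four problems are strongly NP-hard on $\cM$, and none of them has an FPTAS unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

For part (a), we show that $y$ can be restricted to a coarse grid, and we then optimize over this grid. The following three lemmas hold in both models. The first extends the descriptions of the candidate values of $\pi$ in \cite{CGKZ18,GHW26,JKZ26} from selection problems to all matroids.

\begin{lemma}\label{lem:grid}
For $\cU^{AC}$ and every first-stage solution $S$, there are an optimal pair $(y,\pi)$ in \eqref{eq:reform} and a $q\in[n+1]$ such that $\pi$ and all $y_e$ lie in $\{0,1/q,\dots,1\}$.
\end{lemma}

\begin{proof}
Since $y\le1$, there is an optimal pair $(y^0,\pi^0)$ with $\pi^0\le1$. Consider the polytope of all $(y,\pi)\in Q(S)\times[0,1]$ with $y_e\ge\pi$ if $y^0_e\ge\pi^0$, and $y_e\le\pi$ otherwise. The objective is linear on this polytope, so one of its vertices is optimal.

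By uncrossing, the rank constraints that are tight at this vertex are spanned by those of a chain of sets. The vertex is therefore the solution of a nonsingular system of $n+1$ equations with integer right-hand side and the following structure. In each row, the coefficient of $\pi$ is $0$ or $\pm1$. The coefficients of $y$ form the incidence vector of a member of the chain, of a singleton, of $E\setminus S$, or of $\emptyset$. These sets form a union of two laminar families, so the columns of $y$ form a totally unimodular matrix \cite[Theorem~41.11]{Sch03}. Expanding along the column of $\pi$ shows that the determinant has absolute value $q\le n+1$. Cramer's rule completes the proof.
\end{proof}

For $\cU^C$, a grid is sufficient for approximation. As in min-max-min robustness \cite{BK17}, we use that few second-stage solutions are needed to represent $y$.

\begin{lemma}\label{lem:round}
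For every $y\in Q(S)$ and every integer $q\ge1$, there is a $y'\in Q(S)$ such that $qy'$ is integral and $h(y')\le(1+n/q)h(y)$.
\end{lemma}

\begin{proof}
Since $Q(S)$ lies in a hyperplane, Carath\'eodory's theorem gives a convex combination $y=\sum_{i=1}^n\lambda_i\one_{Y_i}$ with $Y_i\in\cY(S)$. We have $\sum_i\lfloor(q+n)\lambda_i\rfloor\ge q$. So there are integers $0\le\mu_i\le(q+n)\lambda_i$ with sum $q$. The vector $y'=\sum_i(\mu_i/q)\one_{Y_i}$ satisfies $y'\le(1+n/q)y$, and all scenarios are nonnegative.
\end{proof}

We next optimize over the grid. Following the usual approach for represented matroids \cite{Hli06}, we describe a partial solution by its behavior on the subspaces of $W_A$.

\begin{lemma}\label{lem:dp}
Fix $\F$ and $k$, and let $\bw(M)\le k$. Given $\pi$ and $q$, we can minimize $C(S)+\sum_e\varphi_e(y_e,\pi)$ over all first-stage solutions $S$ and all $y\in Q(S)$ with $qy$ integral, in time polynomial in $q$ and the input size. This holds for both versions of $\varphi_e$.
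\end{lemma}

\begin{proof}
Let $A$ be a node of the decomposition, and let $z\in\{0,1/q,\dots,1\}^A$. The \emph{signature} of $z$ consists of $z(A)$ and, for each subspace $L$ of $W_A$, the value
\[
\sigma(L)=\max\{z(Y)-r(Y) : Y\subseteq A,\ \langle Y\rangle\cap W_A=L\}.
\]
Each of these values is $-\infty$ or a multiple of $1/q$ in $[-n,n]$. The number of subspaces is bounded by a constant, so there are polynomially many signatures. At the root, $z\in P(M)$ holds if and only if $z(E)=r(E)$ and $\sigma(\{0\})\le0$.

Let $A_1,A_2$ be the children of $A$. Take $Y_i\subseteq A_i$, and put $L_i=\langle Y_i\rangle\cap W_{A_i}$ and $Y=Y_1\cup Y_2$. The space $\langle Y_1\rangle\cap\langle Y_2\rangle$ lies in both $W_{A_1}$ and $W_{A_2}$, so it equals $L_1\cap L_2$. Hence
\[
r(Y)=r(Y_1)+r(Y_2)-\dim(L_1\cap L_2).
\]
Next, suppose $v_1+v_2\in W_A$ with $v_i\in\langle Y_i\rangle$. Then $v_1=(v_1+v_2)-v_2\in\langle E\setminus A_1\rangle$, so $v_1\in L_1$. Likewise $v_2\in L_2$. This shows $\langle Y\rangle\cap W_A=(L_1+L_2)\cap W_A$. The signatures $\sigma_1,\sigma_2$ at the children therefore determine the signature at $A$, by $z(A)=z(A_1)+z(A_2)$ and
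\[
\sigma(L)=\max\{\sigma_1(L_1)+\sigma_2(L_2)+\dim(L_1\cap L_2) : (L_1+L_2)\cap W_A=L\}.
\]

At each leaf $e$, we choose $y_e$ and decide whether $e\in S$. In the two-stage model, we require $y_e=0$ for $e\in S$, and the state at a node is the signature of $y+\one_S$. In the recoverable model, the state at $A$ consists of the signatures of $\one_S$ and of $y$, together with the number $y(A\setminus S)$. In both cases, the states at the children determine the state at the parent, and the state at the root determines feasibility. The objective is a sum over the items. So it suffices to keep one cheapest partial solution for each node and state.
\end{proof}

For part (b), we use a familiar pattern (see, e.g., \cite{MM03}): by Theorem~\ref{thm:GGW}, it is enough to prove hardness on planar graphs. Vertex cover is NP-hard on connected planar graphs $G_0$ of maximum degree three \cite{GJ77}. Fix an embedding of $G_0$, and replace each edge by a path with seven edges. Call the result $G$. Subdividing an edge twice raises the vertex cover number by exactly one. So it is NP-hard to decide whether $G$ has a vertex cover of a given size $\ell\le|V(G)|$.

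We construct a multigraph $H$, whose vertices and edges we call \emph{nodes} and \emph{links}. It has a node for each vertex, edge, and face of $G$, and one additional \emph{pendant} node.
\begin{itemize}
\item Each edge node has two links to each of its two end vertices, and three links to the face on each of its two sides.
\item For each vertex $v$, we choose one incident face. We join $v$ to this face by $7-2\deg_G(v)$ links and by one further \emph{special} link $s_v$.
\item The pendant node has seven links to one face node.
\end{itemize}
Links that are not special are called \emph{ordinary}. Each vertex node has exactly seven ordinary links. The graph $H$ is planar, since each face node can be drawn inside its face. For $X\subseteq V(G)$, the set $S_X=\{s_v:v\in X\}$ is a forest. Let $\mu(z)$ be the largest entry of a vector $z$ on an ordinary link.

\begin{lemma}\label{lem:planar}
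\begin{enumerate}[label=(\alph*)]
\item Every $z\in P(M(H))$ satisfies $\mu(z)\ge1/7$. Moreover, $20\mu(z)+z_{s_u}+z_{s_v}\ge3$ for every edge $uv$ of $G$.
\item If $X$ is a vertex cover of $G$, then there is a $z\in P(M(H))$ with $\mu(z)=1/7$ that is $1$ on $S_X$ and $0$ on all other special links.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every spanning tree uses a link at the pendant node. It also uses at least three links incident with the nodes $u$, $v$, and $uv$, namely their parent links when the tree is rooted at a face node. The links incident with these three nodes are $s_u$, $s_v$, and $7+7+6=20$ ordinary links.

(b) Contract $S_X$, which merges each vertex of $X$ into a face node. We distribute ordinary links among seven subgraphs $H_1,\dots,H_7$. Number the edges along each of the seven-edge paths of $G$ from $1$ to $7$. An edge node with number $j$ now has at least eight links to face nodes: its six original ones, and two to an end vertex in $X$. We give $H_j$ one original link on each of its two sides, and we give each other subgraph one of the remaining six links. The pendant node and each vertex node outside $X$ give one of their seven ordinary links to each subgraph. No link is assigned twice.

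In each $H_j$, the face nodes are connected, because the dual graph of $G_0$ is connected. Every edge node is adjacent to a face node, and every other node is adjacent to an edge node or a face node. So $H/S_X$ has seven disjoint spanning trees of ordinary links. We add $S_X$ to each of them and take the average of their incidence vectors.
\end{proof}

Put $\alpha=1/(200|V(G)|)$ and $\Gamma=1$. The two-stage instance is defined on $H$. For the recoverable instance, we add a parallel \emph{copy} of every link. We set $\kappa=r(M(H))-\ell$, so that the recovery constraint reads $y(S)\ge\ell$. The costs are given in Table~\ref{tab:planar}. All deviations are $0$ or $1$, so $\cU^C=\cU^{AC}$, and $h(y)=\lc^\top y+\mu(y)$.

\begin{table}[ht]
\centering
\begin{tabular}{rccccc}
\toprule
&\multicolumn{2}{c}{two-stage}&\multicolumn{3}{c}{recoverable}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-6}
& ordinary & special & ordinary & special & copy\\
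\midrule
$C$ & $1$ & $\alpha$ & $1$ & $\alpha$ & $0$\\
$\lc$ & $0$ & $1$ & $0$ & $\alpha$ & $1$\\
$d$ & $1$ & $0$ & $1$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\caption{The planar instances for Theorem~\ref{thm:AC}(b).}
\label{tab:planar}
\end{table}

\begin{lemma}\label{lem:equiv}
The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $G$ has a vertex cover of size $\ell$.
\item The two-stage instance has optimal value at most $1/7+\alpha\ell$.
\item The recoverable instance has optimal value at most $1/7+2\alpha\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be a vertex cover of size $\ell$, and take $z$ from Lemma~\ref{lem:planar}(b). Then $S=S_X$ and $y=z-\one_S$ show (ii). For (iii), extend $S_X$ by copies to a spanning tree $S$, and take $y=z$.

Both thresholds are less than $1$. So a solution $S$ that meets one of them contains no ordinary link. Let $X=\{v:s_v\in S\}$, and let $y\in Q(S)$ be optimal in \eqref{eq:reform}.

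Assume (ii). Then $S=S_X$, and we apply Lemma~\ref{lem:planar}(a) to $y+\one_S$. It gives $\mu(y)\ge1/7$, and so $|X|\le\ell$. If some edge $uv$ were not covered by $X$, we would have
\[
h(y)\ge\mu(y)+y_{s_u}+y_{s_v}\ge\frac3{20}>\frac17+\frac1{200}\ge\frac17+\alpha\ell.
\]
So $X$ is a vertex cover, and adding vertices if necessary gives (i).

Assume (iii). Let $\eta$ and $\zeta$ be the total values of $y$ on the copies and on the special links, respectively. The recovery constraint gives $y(S_X)\ge\ell-\eta$. Both $|X|$ and $\zeta$ are at least $y(S_X)$, and the pendant node gives $7\mu(y)+\eta\ge1$. Hence
\[
\val(S)=\alpha|X|+\alpha\zeta+\eta+\mu(y)\ge\frac17+2\alpha\ell+\Big(\frac67-2\alpha\Big)\eta.
\]
It follows that $\eta=0$ and that all these inequalities are tight. That is, $\mu(y)=1/7$ and $|X|=\zeta=y(S_X)=\ell$. So $y$ lies in $P(M(H))$ and vanishes on the special links outside $S_X$. Since $20/7<3$, Lemma~\ref{lem:planar}(a) shows that $X$ is a vertex cover.
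\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AC}]
(a) For $\cU^{AC}$, we apply Lemma~\ref{lem:dp} for all $q\in[n+1]$ and all $\pi\in\{0,1/q,\dots,1\}$. We add $\Gamma\pi$ to each result and return the best solution. It is optimal by \eqref{eq:reform} and Lemma~\ref{lem:grid}.

For $\cU^C$ and accuracy $\varepsilon>0$, put $q=\lceil n/\varepsilon\rceil$. For fixed $y$, the minimum over $\pi$ in \eqref{eq:reform} is attained at $0$ or at some $d_ey_e$. We apply Lemma~\ref{lem:dp} for all $\pi=d_ei/q$ with $e\in E$ and $i\in\{0,\dots,q\}$, again adding $\Gamma\pi$. This minimizes $C(S)+h(y)$ over all $S$ and all $y\in Q(S)$ with $qy$ integral. By Lemma~\ref{lem:round}, the result is within a factor $1+\varepsilon$ of the optimum.

(b) By Theorem~\ref{thm:GGW}, $\cM$ contains the matroids of all planar multigraphs, as these are minors of grids. So Lemma~\ref{lem:equiv} shows that all four problems are NP-hard on $\cM$. Multiplying $C$, $\lc$, and $d$ by $1/\alpha$, and for $\cU^{AC}$ also $\Gamma$, makes all data polynomially bounded integers. Hence the hardness is strong.

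Before this scaling, Lemma~\ref{lem:grid} shows that the optimal value is a multiple of $\alpha/q$ for some $q\le n+1$. The thresholds are multiples of $\alpha/7$ and are less than $1$. In a no-instance, the optimal value thus exceeds the threshold by a factor greater than $1+\alpha/(7(n+1))$. Since $\val(S)$ can be computed in polynomial time by linear programming over $Q(S)$, an FPTAS would decide the vertex cover instance.
\end{proof}

\begin{remark}\label{rem:uniform}
For multi-representative selection, $P(M)$ is given by $0\le z\le1$ and $z(T_j)=p_j$ for all $j$. If we process the items part by part, the running sum within the current part can replace the signature in Lemma~\ref{lem:dp}. Hence recoverable multi-representative selection with $\cU^{AC}$ is polynomially solvable, which extends the results of \cite{CGKZ18,JKZ26}. Uniform matroids have unbounded branch-width, so the representability assumption in Theorem~\ref{thm:AC}(b) cannot be dropped unless $\mathrm P=\mathrm{NP}$.
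\end{remark}

\section{Conclusions}
\label{sec:concl}

We have determined which minor-closed classes of matroids remain tractable when a second stage is added to budgeted uncertainty. The classification is complete for $\cU^D$ and $\cU^C$. For $\cU^{AC}$, it covers all classes representable over a finite field, and hence the spanning tree problem on every minor-closed class of graphs. It also explains the differences between the uncertainty sets that were observed for selection problems. In the two-stage model, the discrete set is sensitive to the size of the components, the continuous set to their rank, and the alternative continuous set to their branch-width.

Several questions remain. For $\cU^{AC}$ on classes that are not representable over a finite field, Remark~\ref{rem:uniform} shows that a parameter other than branch-width is needed. The exponents of our running times depend on the parameters in Table~\ref{tab:overview}, and we do not know which of the problems are fixed-parameter tractable. Finally, it would be interesting to classify approximability under $\cU^D$, and to find similar boundaries for shortest paths and matchings.

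\end{document}
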